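# How Much Quality Do Predictions Reveal? Sharp Asymptotic Limits of Variance-Free Cooperative Learning with Gaussian Processes in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Selective cooperative learning with Gaussian processes (GPs) tries to recognize reliable agents without computing posterior variances. This paper determines how well this can be done from the posterior means alone. We consider $n$ agents that share a correct GP prior for $d$ independent outputs, hold arbitrary fixed input sets, and report their means at one query point. A rule is judged by the worst-case fraction of the best agent's variance reduction that it retains. As $n\to\infty$, for every dependence of $d$ on $n$, the optimal fraction is asymptotic to $\rho(\log n/q)$. Here $\rho$ is an explicit function and $q$ is the upper $1/\log n$ quantile of $\chi_d^2$. For fixed $d$, the optimum is $(4+o(1))\log\log n/\log n$ and is attained by combining only the largest and the smallest prediction, whereas fixed weights retain at most $4/n$. When $d$ is at least of order $\log\log n$, a committee of bounded size comes arbitrarily close to the optimum. The matching converse holds for the squared exponential kernel in the plane with one sample per agent. Following the prediction of largest norm, the mechanism behind greedy error-informed selection, is asymptotically optimal when $d\gg\log n$. For large $n$ and $d\le(\log n)/9$, it can be worse than ignoring all data.

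## I. Introduction

In robot teams, sensor networks and other multi-agent systems (MASs), each agent often learns an unknown function from its own measurements. An agent that needs a prediction then asks its neighbors. Some of them have data near the query point and others do not, so it must decide whom to trust.

GP regression answers this question with the posterior variance [2]. Variances determine the weights of the Bayesian committee machine [3], the generalized product of experts [4] and the robust committee machine [5]. Nested Kriging also uses the covariances between experts [6]. With $N$ stored samples and a factorized Gram matrix, however, a variance costs $O(N^2)$ operations per query, while a mean costs $O(N)$.

Yang, Dai, Cheng, Huang and Shi [1] proposed the error-informed GP (EIGP), whose greedy variant selects one agent without computing any variance. By their residual representation of the posterior mean, the numerator of their quality score is the noise variance times the norm of a truncated posterior mean. Suppose that the agents share the noise level and the truncation threshold, and omit equally many samples. Then greedy EIGP follows the agent whose prediction is largest in norm. This is plausible, because an uninformed GP predicts a value near the prior mean zero. But the largest of many predictions may be large by chance. The error bounds of [1] do not compare the selected agent with the best one. They leave open how much quality the predictions themselves reveal.

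Robust forecast aggregation studies related questions [7], [10]. For general information structures, the known guarantees against an omniscient aggregator are of order $1/n$. This order is optimal even for substitutable signals [8], and for a bounded target the simple average of posterior means is minimax, see [9]. The Gaussian partial information framework [11] estimates the dependence between forecasters from many questions without observing outcomes. To our knowledge, the optimal guarantee against the best Gaussian expert was not known, for one output or for several.

The goal of this paper is to find that guarantee. The answer involves the function $\rho:[0,\infty)\to(0,1]$ given parametrically, for $0<s\le1$, by

$$
\tau=\frac{1-s}{2s^2}-\frac12\log\frac{1+s^2}{s(1+s)},\qquad
\rho(\tau)=\frac{4s^2}{(1+s)(1+s^2)}. \tag{1}
$$

The contributions are fourfold. All assume a correct common prior, independent outputs and fixed inputs.

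- Firstly, we show that a multiple of the sum of the two extreme predictions retains $(4-o(1))\log\log n/\log n$ of the best agent's variance reduction (Theorem 1).
- Secondly, we give a committee rule that uses the other outputs to screen the agents (Theorem 2).
- Thirdly, we prove a converse for all randomized rules based on the means (Theorem 3). This yields the optimal guarantee, with its leading constant, for every growth rate of $d$ (Theorem 4).
- Lastly, we identify a regime where following the largest prediction is asymptotically optimal and one where it is harmful (Propositions 1 and 2).

Several tools come from earlier work. Lemma 1 uses the Brownian entropy method of [12], [13]. It is related to the variance bounds for extremal Gaussian fields in [14] and the selection-bias bound in [15]. The committee rule borrows from successive halving [16] and bagging [17]. Lemma 4 uses the likelihood truncation of [18].

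The paper is organized as follows. Section II states the problem. Section III presents the rules, their guarantees and the converse. Section IV examines existing rules, and Section V concludes.

## II. Preliminaries and Problem Statement

### A. Notation and Graph Theory

*1) Notation:* Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We write $a\sim b$ if $a/b\to1$. For $n\ge3$, define $q=q_{n,d}$ by $\mathbb P(\chi_d^2>q)=1/\log n$. We use two standard facts [19].

- **(F1)** If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le\ell^2$ and $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/(2\ell^2)}$.
- **(F2)** For fixed $y>1$ and $d\to\infty$, $\mathbb P(\chi_d^2>yd)=e^{-d(\psi(y)+o(1))}$, where $\psi(y)=(y-1-\log y)/2$.

Fact (F1) gives $\sqrt q\le\sqrt d+\sqrt{2\log\log n}$. Combine this with the tail of $\chi_1^2$, (F2) and the law of large numbers. As $n\to\infty$, we obtain

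$$
q\sim\begin{cases}2\log\log n, & d=o(\log\log n),\\ y_0d, & (\log\log n)/d\to\psi(y_0),\ y_0\ge1.\end{cases} \tag{2}
$$

*2) Graph Theory:* Fix one node of the communication graph. Only this node and its neighbors matter. We label them $1,\dots,n$, with $n\ge2$.

### B. Objective

The task is to estimate $f=f(x)\in\mathbb R^d$ at a query point $x$. Each output has prior variance one. Agent $i$ has posterior mean $\mu_i\in\mathbb R^d$ and posterior variance $\sigma_i^2$ per output. Put

$$v_i=1-\sigma_i^2,\qquad v^*=\max_i v_i,$$

and let $k$ denote an agent with $v_k=v^*$.

A *rule* $\phi$ is a measurable function of $\mu_1,\dots,\mu_n$ and of independent randomness. Its *gain* and its *guarantee* are

$$
\mathcal R(\phi)=1-\frac1d\mathbb E\|f-\phi\|^2=\frac1d\mathbb E\big[2\langle f,\phi\rangle-\|\phi\|^2\big],\qquad
r(\phi)=\inf\frac{\mathcal R(\phi)}{v^*}.
$$

The infimum is over all *instances* with $v^*>0$. An instance consists of a kernel, input sets, noise levels and a query point, as specified below. Agent $i$ alone has gain $v_i$. Our objective is to determine

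$$r^\star_{n,d}=\sup_\phi r(\phi).$$

*Remark 1:* We have $r^\star_{n,d}\le1$, since only one agent may have data. If variances were available, following agent $k$ would achieve the guarantee one. Thus $r^\star_{n,d}$ measures the worst-case cost of not computing them.

### C. Gaussian Process Regression

**Assumption 1:** The $d$ components of the unknown function are independent zero-mean GPs with a common kernel $\kappa$, where $\kappa(x,x)=1$. All agents use this prior.

**Assumption 2:** Agent $i$ has a finite, possibly empty, set of deterministic inputs. At each input it observes all $d$ components with independent $\mathcal N(0,\sigma_{\omega_i}^2)$ noise, and it knows $\sigma_{\omega_i}\ge0$.

**Property 1:** There are vectors $u_0,\dots,u_n\in\mathbb R^{n+1}$ and a $d\times(n+1)$ standard Gaussian matrix $G$ such that, jointly in law,

$$
f=Gu_0,\quad \mu_i=Gu_i,\quad \|u_0\|=1,\quad \langle u_i,u_0\rangle=\|u_i\|^2=v_i. \tag{3}
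$$

*Proof:* The vectors $(f^j,\mu_1^j,\dots,\mu_n^j)$, $j\le d$, are i.i.d. centered Gaussian, so we may factor their covariance matrix. Since $\mu_i^j$ is a conditional expectation of $f^j$, we have $\mathbb E[f^j\mu_i^j]=\mathbb E(\mu_i^j)^2=v_i$. ∎

The guarantees below use only (3). They therefore also hold for any jointly Gaussian calibrated forecasts with i.i.d. outputs.

## III. Variance-Free Cooperative Learning

### A. Quantification of Selected Predictions

We first consider one output. The next lemma shows that a large expected maximum forces the maximum to fluctuate less than the agent that attains it.

**Lemma 1:** Let $d=1$ and $\mu_{\max}=\max_i\mu_i$, and let $J$ be the maximizing index. Then

$$
\operatorname{Var}\mu_{\max}+\frac{(\mathbb E\mu_{\max})^2}{2\log n}\le\mathbb Ev_J. \tag{4}
$$

*Proof:* Merge equal vectors $u_i$, so that $J$ is almost surely unique. Discard indices with $\mathbb P(J=i)=0$. Write $\mu_i=\langle u_i,W_1\rangle$ for a standard Brownian motion $(W_t)$ with filtration $(\mathcal F_t)$.

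The martingales $p_i(t)=\mathbb P(J=i\mid\mathcal F_t)$ are positive for $t<1$. Write $dp_i=\langle h_i,dW_t\rangle$, so that $\sum_ih_i=0$, and put $\bar u_t=\sum_ip_i(t)u_i$.

The gradient of $\mu_{\max}$ with respect to $W_1$ is $u_J$. The Clark–Ocone formula [20] therefore gives $\mu_{\max}-\mathbb E\mu_{\max}=\int_0^1\langle\bar u_t,dW_t\rangle$. Hence

$$
\mathbb Ev_J-\operatorname{Var}\mu_{\max}=\mathbb E\int_0^1\sum_ip_i\|u_i-\bar u_t\|^2\,dt=:D .
$$

Since $\mu_{\max}=\sum_ip_i(1)\langle u_i,W_1\rangle$, the Itô isometry gives

$$
\mathbb E\mu_{\max}=\mathbb E\int_0^1\sum_i\langle h_i,u_i\rangle\,dt=\mathbb E\int_0^1\sum_i\langle h_i,u_i-\bar u_t\rangle\,dt .
$$

The process $\sum_ip_i\log p_i$ takes values in $[-\log n,0]$. By Itô's formula, its drift is $\frac12\sum_i\|h_i\|^2/p_i$. Localization and monotone convergence yield

$$
\mathbb E\int_0^1\sum_i\frac{\|h_i\|^2}{p_i}\,dt\le2\log n .
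$$

The Cauchy–Schwarz inequality now gives $(\mathbb E\mu_{\max})^2\le2D\log n$. ∎

For several outputs, we need some properties of (1). Write $K=1/\rho$. Given $\tau>0$ with parameter $s$, set

$$
\beta=\frac4{(1+s)(1+s^2)}\in(1,4),\quad m_s=\frac{1+s}2,\quad a_s=m_s(1-m_s),\quad y_s=\frac1{1-\beta a_s}.
$$

For $0\le a\le1/4$, define

$$\Lambda(m,a)=-\log(1-\beta a)+\frac{\beta m^2}{1-\beta a}.$$

If $Y$ has law $\mathcal N(mZ,aI_b)$ given $Z\in\mathbb R^b$, a Gaussian integral gives

$$
\mathbb E\big[e^{\beta\|Y\|^2/2}\mid Z\big]=(1-\beta a)^{-b/2}\exp\frac{\beta m^2\|Z\|^2}{2(1-\beta a)}. \tag{5}
$$

**Lemma 2:** The function $K$ is well defined, increasing and concave on $[0,\infty)$. It satisfies $K(0)=1$, $K'\le2$, and $K(\tau)\sim\tau/2$ as $\tau\to\infty$. For $\tau>0$, we have $\beta K\ge1$ and

$$
K=y_sa_s+y_s^2m_s^2,\qquad
\max_{0\le m\le1}\Lambda\big(m,m(1-m)\big)=\Lambda(m_s,a_s)=\beta K-2\tau. \tag{6}
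$$

*Proof:* We have $K=(s^{-2}+s^{-1}+1+s)/4$. Differentiation gives

$$\frac{dK}{ds}=\frac{s^3-s-2}{4s^3}<0,\qquad \frac{d\tau}{ds}=\frac\beta2\,\frac{dK}{ds}.$$

So $\tau$ increases from $0$ to $\infty$ as $s$ decreases from $1$ to $0$, and $K'(\tau)=2/\beta$ decreases from $2$ to $1/2$. This proves the claims about the shape of $K$. Also $\beta K=s^{-2}\ge1$. Next,

$$
\frac{d}{dm}\Lambda\big(m,m(1-m)\big)=\beta\,\frac{1-\beta m(2m^2-2m+1)}{(1-\beta m(1-m))^2}.
$$

The polynomial $m(2m^2-2m+1)$ is strictly increasing and equals $1/\beta$ at $m_s$. So $m_s$ is the maximizer. Substitution gives $y_s=(1+s^2)/(s(1+s))$ and $\Lambda(m_s,a_s)=\log y_s+1/s$. Both identities in (6) follow. ∎

For a block $B$ of $b$ outputs, let $\mu_i^B=G^Bu_i$ be the corresponding subvector. A lucky agent may have a large norm on $B$ and still be inaccurate. The next lemma shows that its vector is then only weakly aligned with any fixed direction. This is why independently selected agents can be combined profitably.

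**Lemma 3:** Fix a set $S$ of agents, a unit vector $e$, and numbers $H>1$, $g>0$ and $\epsilon\in(0,1)$. Put $\tau=(\log H)/b$. Draw $J$ uniformly from the $\lceil|S|/H\rceil$ members of $S$ with the largest $\|\mu_i^B\|$. Then, with probability at least $1-e^{-b\epsilon/2}-2/(b\epsilon^2)$,

$$
\|\mu_J^B\|^2\ge(1+\epsilon)^2bK(\tau)g\quad\Longrightarrow\quad v_J>\max\Big\{\frac g4,\ \sqrt g\,|\langle u_J,e\rangle|\Big\}. \tag{7}
$$

*Proof:* Put $Z=G^Be$. By Chebyshev's inequality, $\|Z\|^2\le(1+\epsilon)b$ outside an event of probability at most $2/(b\epsilon^2)$. Condition on such a $Z$.

Consider an agent $i$ for which the conclusion of (7) fails. Write $u_i=\sqrt g\,(me+w)$ with $w\perp e$, and let $a=\|w\|^2$. Then

$$m^2+a\le\max\{1/4,|m|\}.$$

With $m'=\max\{|m|,1/2\}$, this implies $m'\le1$ and $a\le m'(1-m')$. The right side of (5) increases with $|m|$ and with $a$. By (6),

$$
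\mathbb E\big[e^{\beta\|\mu_i^B\|^2/(2g)}\mid Z\big]\le e^{(1+\epsilon)b(\beta K-2\tau)/2}.
$$

By Markov's inequality and $\beta K\ge1$, agent $i$ satisfies the premise of (7) with conditional probability at most

$$e^{-(1+\epsilon)b(\epsilon\beta K+2\tau)/2}\le e^{-b\epsilon/2}/H.$$

The expected number of members of $S$ that violate the implication is thus at most $e^{-b\epsilon/2}|S|/H$. Dividing by $\lceil|S|/H\rceil$ completes the proof. ∎

### B. Aggregation Rules

Neither of the following rules needs the kernel, the noise levels or $v^*$.

*1) Two-Extremes Rule:* For $\lambda\in(0,1]$, predict each output $j$ by

$$
\phi_\lambda^j=\lambda\Big(\max_i\mu_i^j+\min_i\mu_i^j\Big). \tag{8}
$$

*2) Committee Rule:* For an integer $L\ge1$ and sufficiently large $d$, set

$$
T=L^2,\quad b=\Big\lfloor\frac{d-1}{T+L+1}\Big\rfloor,\quad M=\lceil n^{1/(TL)}\rceil,\quad H=M^{L+1}.
$$

The rule $\Phi_L$ applies Algorithm 1 to each output. Ties are broken by index, and $0/0=0$.

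---

**Algorithm 1: Committee prediction of output $j$**

1. From the other outputs, form disjoint blocks of size $b$: ranking blocks $B_1,\dots,B_T$, probe blocks $B'_1,\dots,B'_L$, and a validation block $B''$.
2. For $0\le t\le T$, score agent $i$ by $\min_{1\le t'\le t}\|\mu_i^{B_{t'}}\|$, with score $\infty$ when $t=0$. For $0\le h\le TL$, let the shortlist $S_{t,h}$ consist of the $\min\{n,M^h\}$ agents with the highest scores.
3. For each shortlist $S$ and each $l\le L$, draw $J_l$ uniformly from the $\lceil|S|/H\rceil$ members of $S$ with the largest $\|\mu_i^{B'_l}\|$. The list $(J_1,\dots,J_L)$, with repetitions, is the committee of $S$.
4. For each committee, compute
$$\hat V=\frac1b\sum_l\|\mu_{J_l}^{B''}\|^2,\qquad \hat Q=\frac1b\Big\|\sum_l\mu_{J_l}^{B''}\Big\|^2.$$
5. Choose the committee that maximizes $\hat V^2/\hat Q$, and return $(\hat V/\hat Q)\sum_l\mu_{J_l}^j$.

---

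All agents are screened, but at most $L$ of them enter each prediction.

### C. Prediction Guarantee

**Theorem 1:** Let Assumptions 1 and 2 hold, and let $\xi$ be standard normal. For all $n\ge2$, $d\ge1$ and $\lambda\in(0,1]$,

$$
r(\phi_\lambda)\ge4\lambda\min_{t\ge0}\Big\{\frac{t^2}{2\log n}+(1-\lambda)\,\mathbb E(\xi-t)_+^2\Big\}. \tag{9}
$$

For $\lambda=1-1/\log\log n$ and $n\to\infty$, this bound is at least $(4-o(1))\log\log n/\log n$.

*Proof:* It suffices to treat one output. Gaussian integration by parts and (3) give

$$\mathbb E[f\mu_{\max}]=\mathbb E\langle u_0,u_J\rangle=\mathbb Ev_J.$$

By the symmetry $G\mapsto-G$, the minimum has the same variance, the same covariance with $f$, and the opposite mean. Therefore

$$
\begin{aligned}
\mathcal R(\phi_\lambda)&\ge4\lambda\,\mathbb Ev_J-4\lambda^2\operatorname{Var}\mu_{\max}\\
&\ge4\lambda\Big\{\frac{(\mathbb E\mu_{\max})^2}{2\log n}+(1-\lambda)\operatorname{Var}\mu_{\max}\Big\},
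\end{aligned}
$$

where the second step is Lemma 1. Put $t=\mathbb E\mu_{\max}/\sqrt{v^*}\ge0$. Since $\mu_{\max}\ge\mu_k$,

$$\operatorname{Var}\mu_{\max}\ge\mathbb E(\mu_k-\mathbb E\mu_{\max})_+^2=v^*\,\mathbb E(\xi-t)_+^2 .$$

This proves (9).

Now fix $\epsilon\in(0,1)$. If $t^2\ge2(1-\epsilon)\log\log n$, the first term in the braces of (9) is at least $(1-\epsilon)\log\log n/\log n$. Otherwise, the second term is at least

$$(1-\lambda)\,\mathbb P(\xi>t+1)\ge(\log n)^{-1+\epsilon-o(1)},$$

which is eventually larger. Let $\epsilon\to0$. ∎

**Theorem 2:** Let Assumptions 1 and 2 hold, and fix $L$. If $n\to\infty$ and $\log\log n=O(d)$, then

$$
\liminf\frac{r(\Phi_L)}{\rho(\log n/q)}\ge c_L:=\frac{L^3}{(L+1)(L^2+L+1)}\Big(1+\frac2{\sqrt L}\Big)^{-2}. \tag{10}
$$

In particular, $c_L\to1$ as $L\to\infty$.

*Proof:* Note that $b\to\infty$ while the number of committees stays fixed. All error terms in Steps 1–3 are uniform over instances.

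*Step 1: Validation.* For a committee, put

$$V=\sum_lv_{J_l},\qquad Q=\Big\|\sum_lu_{J_l}\Big\|^2.$$

Let $\Gamma$ be the largest value of $V^2/Q$ over the committees. By (3), $V=0$ if and only if $Q=0$. Such a committee has score zero and predicts zero.

Condition on the committees. For each nonzero committee, $\hat V/V$ is a convex combination of $\chi_b^2/b$ variables, and $\hat Q/Q$ has law $\chi_b^2/b$. So $\hat V/V$ and $Q/\hat Q$ tend to one in every moment.

Output $j$ is independent of all blocks. Given the blocks and the random draws, the gain of the chosen committee on output $j$ is

$$
2\frac{\hat V}{\hat Q}V-\frac{\hat V^2}{\hat Q^2}Q=\frac{V^2}Q\Big[1-\Big(\frac{\hat VQ}{V\hat Q}-1\Big)^2\Big].
$$

The chosen value of $V^2/Q$ never exceeds $\Gamma$. With probability $1-o(1)$, it is at least $(1-o(1))\Gamma$. Consequently,

$$\mathcal R(\Phi_L)\ge(1-o(1))\,\mathbb E\Gamma. \tag{11}$$

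*Step 2: A competitive shortlist.* Normalize the scores by

$$\zeta_i(t)=\min_{1\le t'\le t}\frac{\|\mu_i^{B_{t'}}\|}{\sqrt{bv^*}},\qquad \zeta^*=\max_i\zeta_i(T).$$

For a set $S$ and a block $B$, let $\Theta(S,B)$ be the $\lceil|S|/H\rceil$-th largest of the numbers $\|\mu_i^B\|/\sqrt{bv^*}$, $i\in S$. For fixed $S$, this is a $b^{-1/2}$-Lipschitz function of $G^B$. By (F1), it has variance at most $1/b$. Denote its mean by $\theta(S)$.

Fix $z>0$ and $0<\epsilon<\min\{1,z/2\}$, and suppose that $\zeta^*\ge z$. Let $N_t$ count the agents with $\zeta_i(t)\ge z$. Since $N_0=n\le M^{TL}$ and $N_T\ge1$, some $t<T$ satisfies $N_{t+1}\ge N_t/M^L$.

Take the least $h$ with $M^h\ge N_t$. Then $S_{t,h}$ contains these $N_t$ agents and has at most $MN_t$ members. Thus $N_{t+1}\ge|S_{t,h}|/H$, which implies $\Theta(S_{t,h},B_{t+1})\ge z$.

Every $S_{t,h}$ with $t<T$ is independent of $B_{t+1}$. Apply Chebyshev's inequality and a union bound over these shortlists. Outside an event of probability $o(1)$, the condition $\zeta^*\ge z$ then implies that some shortlist $S$ has

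$$\theta(S)\ge z-\epsilon. \tag{12}$$

*Step 3: The committee of that shortlist.* Condition on the ranking blocks, and fix a shortlist satisfying (12). With probability $1-o(1)$, we have $\Theta(S,B'_l)\ge z-2\epsilon$ for all $l$. Set

$$
\tau_b=\frac{\log H}b,\qquad g=\frac{(z-2\epsilon)^2v^*}{(1+\epsilon)^2K(\tau_b)}.
$$

Every $J_l$ then satisfies the premise of (7) on its probe block.

Write $w_l=\sum_{l'\le l}u_{J_{l'}}$ and $V_l=\sum_{l'\le l}v_{J_{l'}}$. The vector $w_{l-1}$ is independent of $B'_l$ and of the $l$-th draw. Apply Lemma 3 with $e$ in the direction of $w_{l-1}$, taking any unit vector if $w_{l-1}=0$. With probability $1-o(1)$, for all $l$,

$$
v_{J_l}>\frac g4,\qquad \|w_l\|^2\le\|w_{l-1}\|^2+v_{J_l}\Big(1+\frac{2\|w_{l-1}\|}{\sqrt g}\Big).
$$

The increasing function $F(V)=V/\sqrt g+\sqrt V$ satisfies $(F^2)'\ge1+2F/\sqrt g$. Induction therefore gives $\|w_l\|\le F(V_l)$. Since $V_L\ge Lg/4$,

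$$
\Gamma\ge\frac{V_L^2}{F(V_L)^2}\ge\frac g{(1+2/\sqrt L)^2}.
$$

Also $\log M\le(\log n)/(TL)+\log2$, so

$$\tau_b\le(1+o(1))\frac{(L+1)(L^2+L+1)}{L^3}\,\frac{\log n}d+o(1).$$

Lemma 2 gives $K(c\tau+\delta)\le(c+2\delta)K(\tau)$ for $c\ge1$ and $\delta\ge0$. Use (11) and let $\epsilon\to0$. Along any sequence of instances, we obtain

$$
\mathbb P(\zeta^*\ge z)\to1\quad\Longrightarrow\quad\liminf\frac{\mathcal R(\Phi_L)}{v^*\rho(\log n/d)}\ge c_Lz^2. \tag{13}
$$

*Step 4: The size of $\zeta^*$.* Take any sequence of instances. By passing to subsequences, assume that $(\log\log n)/d\to\psi(y_0)$ with $y_0\ge1$. By (2) and Lemma 2,

$$\rho(\log n/q)\sim y_0\,\rho(\log n/d).$$

If $y_0=1$, note that $\zeta^*\ge\zeta_k(T)\to1$ in probability. So (13) applies to every $z<1$ and gives (10).

If $y_0>1$, fix $1<z<z_1<z_2<\sqrt{y_0}$. Choose $\eta\in(0,1)$ such that

$$\frac{(z_2-z_1)^2}{2\eta}>T\psi(z_2^2).$$

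Let $\zeta^\circ$ be the maximum of $\zeta_i(T)$ over agents with $v_i\le\eta v^*$, or zero if there are none. It is a $\sqrt{\eta/b}$-Lipschitz function of $G$. Passing to a further subsequence, one of two cases holds throughout.

If $\mathbb E\zeta^\circ\ge z_1$, then $\mathbb P(\zeta^*\ge z)\to1$ by (F1), and (13) applies.

If $\mathbb E\zeta^\circ<z_1$, then (F1) and (F2) give

$$
\mathbb P\big(\zeta_k(T)>z_2\ge\zeta^\circ\big)\ge e^{-Tb(\psi(z_2^2)+o(1))}-e^{-b(z_2-z_1)^2/(2\eta)}\ge(\log n)^{-1+c}
$$

for some $c>0$ and all large $n$. The last step uses $Tb\le d$ and $\psi(z_2^2)<\psi(y_0)$. On this event, the single member of $S_{T,0}$ has $v_i>\eta v^*$. Its committee has $V^2/Q=v_i$. Hence

$$\mathbb E\Gamma\ge\eta v^*(\log n)^{-1+c}.$$

This eventually exceeds $v^*\rho(\log n/q)=O(v^*\log\log n/\log n)$, so (11) suffices in this case.

Letting $z\uparrow\sqrt{y_0}$ proves (10). ∎

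### D. Fundamental Limit

For the converse, we hide one well-informed agent in a crowd. Use the kernel $\kappa(x,x')=e^{-\|x-x'\|^2/2}$ on $\mathbb R^2$, and fix $g,m\in(0,1)$. Choose $k$ uniformly from $\{1,\dots,n\}$.

Every agent $i\ne k$ has one sample at a point $x_1$ with $\kappa(x,x_1)=\sqrt g$. Its noise variance is $(1-m)/m$. Agent $k$ has one noise-free sample at a point $x_2\ne x_1$. Put

$$\alpha=\kappa(x,x_2),\qquad \alpha'=\kappa(x_1,x_2),\qquad Z=f(x_1).$$

The GP formulas give

$$
\mu_i=\sqrt g\big(mZ+\sqrt{m(1-m)}\,\Xi_i\big)\quad(i\ne k),\qquad
\mu_k=\alpha\big(\alpha'Z+\sqrt{1-\alpha'^2}\,W\big), \tag{14}
$$

where $Z$, $W$ and the $\Xi_i$ are independent $\mathcal N(0,I_d)$ vectors. Moreover,

$$f=\sqrt g\,Z+\gamma W+f_0,$$

where $|\gamma|\le1$ and $f_0$ is centered and independent of $Z$, $W$, the $\Xi_i$ and $k$. Our choices will satisfy $\alpha^2\ge g$, so that $v^*=\alpha^2$.

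Given $Z$, let $P_1$ be the law of $\mu_k$, let $P_0$ be the law of a crowd prediction, and let $\ell=dP_1/dP_0$.

**Lemma 4:** For $\eta\in(0,1)$, put $\pi=\mathbb P(\ell(\mu_k)>n^{1-\eta})$. For every rule, the gain averaged over $k$ is at most

$$g+C_\eta\big(\pi+n^{-\eta/2}\big)^{1-\eta}, \tag{15}$$

where $C_\eta$ depends only on $\eta$.

*Proof:* Reveal $Z$ to the rule, and put $\hat W=\mathbb E[W\mid Z,\mu_1,\dots,\mu_n]$. The best estimator is then $\sqrt gZ+\gamma\hat W$. Its gain is at most $g+\mathbb E\|\hat W\|^2/d$.

Given $Z$, write $W=w(\mu_k)$ by inverting (14). The reports have density $n^{-1}\sum_i\ell(\mu_i)$ with respect to $P_0^{\otimes n}$. The posterior probability that $k=i$ is proportional to $\ell(\mu_i)$. Hence

$$
\mathbb E\|\hat W\|=\mathbb E_Z\,\mathbb E_{P_0^{\otimes n}}\Big\|\frac1n\sum_i\ell(\mu_i)w(\mu_i)\Big\|.
$$

Under $P_0^{\otimes n}$, the summands are independent and centered. Split each according to whether $\ell\le n^{1-\eta}$, and center both parts. Bound the first average by its second moment and the second by its first moment. This gives

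$$
\mathbb E\|\hat W\|\le\sqrt{d\,n^{-\eta}}+2\,\mathbb E\big[\|W\|\,\mathbf 1\{\ell(\mu_k)>n^{1-\eta}\}\big].
$$

Each moment of $\|W\|/\sqrt d$ is bounded uniformly in $d$. By Jensen's inequality, so is each moment of $X=\|\hat W\|/\sqrt d$. Hölder's inequality gives both

$$
\mathbb EX\le C'_\eta(\pi+n^{-\eta/2})^{1-\eta/2},\qquad
\mathbb EX^2\le(\mathbb EX)^{1-\eta/2}\big(\mathbb EX^{1+2/\eta}\big)^{\eta/2}.
$$

Since $(1-\eta/2)^2\ge1-\eta$ and $\pi+n^{-\eta/2}\le2$, the bound (15) follows. ∎

**Theorem 3:** Let $n\to\infty$. The following bounds hold even if instances are restricted to the squared exponential kernel on $\mathbb R^2$ and one sample per agent.

1. If $d=o(\log n)$, then $r^\star_{n,d}\le(2+o(1))\,q/\log n$.
2. If $(\log n)/d\to\tau_0\in(0,\infty)$, then $r^\star_{n,d}\le\rho(\tau_0)+o(1)$.

*Proof:* For every rule, some value of $k$ has gain at most (15). It remains to choose the parameters.

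*Part 1.* Fix $\eta\in(0,1/2)$. Take $m=1/2$, $x_2=x$, and

$$g=\frac{2(1+3\eta)^2q}{(1-\eta)\log n}.$$

Then $g\to0$ and $v^*=1$. We have

$$P_0=\mathcal N\big(\sqrt gZ/2,\,(g/4)I_d\big),\qquad P_1=\mathcal N\big(\sqrt gZ,\,(1-g)I_d\big).$$

Once $1-g\ge g/4$, it follows that

$$\log\ell(\mu_k)\le\frac2g\,\big\|\mu_k-\sqrt gZ/2\big\|^2 .$$

The vector on the right has independent centered Gaussian coordinates of variance $1-3g/4\le1$. Thus $\pi\le\mathbb P(\chi_d>(1+3\eta)\sqrt q)$.

The density of $\chi_d$ is log-concave. So $t\mapsto\log\mathbb P(\chi_d>t)$ is concave, and it vanishes at zero. Therefore $\pi\le(\log n)^{-1-3\eta}$.

Since $(1+3\eta)(1-\eta)>1$, the second term of (15) is $o(1/\log n)=o(g)$. Let $\eta\to0$.

*Part 2.* Fix $\tau\in(0,\tau_0)$, and use the notation of Lemma 2. Take

$$m=m_s,\qquad \alpha=\sqrt{gK},\qquad \alpha'=\frac{y_sm_s}{\sqrt K}.$$

By (6), $0<\alpha'<1$. These correlations require a triangle $x,x_1,x_2$ with side lengths

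$$\sqrt{\log(1/g)},\qquad\sqrt{\log(1/(gK))},\qquad\sqrt{2\log(1/\alpha')}.$$

As $g\to0$, the first two diverge and their difference tends to zero. So the triangle exists for a small $g$, which we now fix.

By (6), $P_1=\mathcal N(\sqrt g\,y_sm_sZ,\ g\,y_sa_sI_d)$. This is $P_0$ reweighted by $e^{\beta\|\mu\|^2/(2g)}$. Equations (5) and (6) and the law of large numbers give

$$
\frac1d\log\ell(\mu_k)\to\frac{\beta K-\Lambda(m_s,a_s)}2=\tau\quad\text{in probability}.
$$

Choose $\eta$ with $\tau<(1-\eta)\tau_0$. Then $\pi\to0$, so the gain is at most $g+o(1)$, while $v^*=gK(\tau)$. Let $\tau\uparrow\tau_0$. ∎

We can now state the main result.

**Theorem 4:** Let Assumptions 1 and 2 hold. As $n\to\infty$, for every sequence $d=d(n)\ge1$,

$$
\boxed{\,r^\star_{n,d}=(1+o(1))\,\rho\Big(\frac{\log n}{q_{n,d}}\Big).\,} \tag{16}
$$

In particular,

$$
r^\star_{n,d}\sim\begin{cases}
4\log\log n/\log n, & d\ll\log\log n,\\
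2d/\log n, & \log\log n\ll d\ll\log n,\\
\rho(\tau), & (\log n)/d\to\tau\in[0,\infty).
\end{cases}
$$

*Proof:* It suffices to consider subsequences along which $(\log\log n)/d$ and $(\log n)/d$ converge in $[0,\infty]$. Recall (2) and the relation $\rho(\tau)\sim2/\tau$ as $\tau\to\infty$.

For the lower bound, use Theorem 1 if the first limit is infinite. Otherwise, use Theorem 2 and let $L\to\infty$.

For the upper bound, use Theorem 3(1) if the second limit is infinite, Theorem 3(2) if it is positive and finite, and Remark 1 if it is zero. ∎

*Remark 2:* In the converse, the rule may know the entire instance except the index of the well-informed agent.

## IV. Analytical Demonstration

We compare the optimum with two existing mechanisms. The *largest-norm rule* $\phi_{\rm g}$ returns $\mu_J$, where $J$ maximizes $\|\mu_i\|$. It is greedy EIGP with exact means and equal normalizing factors. A *fixed-weight rule* returns $\sum_iw_i\mu_i$ for constants $w_i$, as in an equally weighted mixture of experts.

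### A. Toy Example

Let every agent hold one sample at the query point, with noise variance one. Each agent alone has mean squared error $1/2$ per output. Ignoring all data gives error $1$.

**Proposition 1:** In this example, as $n\to\infty$ with $d\le(\log n)/9$,

$$
\frac1d\mathbb E\|f-\phi_{\rm g}\|^2\ge\Big(\sqrt{(1-o(1))\frac{\log n}{2d}}-1\Big)^2 .
$$

The right side exceeds one for all large $n$.

*Proof:* Here $\mu_i=(f+\omega_i)/2$, with independent standard Gaussian noise vectors $\omega_i$. Use only the first output and apply Jensen's inequality:

$$\mathbb E\|\phi_{\rm g}\|^2\ge\tfrac14\big(\mathbb E\max_i\omega_i^1\big)^2=\big(\tfrac12-o(1)\big)\log n.$$

Since $\mathbb E\|f\|^2=d$, the triangle inequality in mean square proves the bound. Finally, $\sqrt{9/2}-1>1$. ∎

*Remark 3:* The example carries over to the score of [1] with the squared exponential kernel. Use a fixed threshold in $(0,1)$ and give each agent one additional remote sample. Every agent then omits exactly one sample. As that sample recedes, the error of greedy EIGP converges to that of $\phi_{\rm g}$.

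### B. Benchmarks

With many outputs, the idea behind greedy EIGP is correct.

**Proposition 2:** Let Assumptions 1 and 2 hold. If $\log n=o(d)$, then $r(\phi_{\rm g})\to1$. For all $n$ and $d$, every fixed-weight rule has guarantee at most $4/n$.

*Proof:* Let $p_i\propto e^{t\|\mu_i\|^2/2}$ be probability weights, and put $\phi=\sum_ip_i\mu_i$. Gaussian integration by parts and (3) give

$$
\mathbb E\langle f,\phi\rangle=d\,\mathbb E\sum_ip_iv_i+t\,\mathbb E\sum_{i,l}p_ip_lv_i\langle\mu_i,\mu_i-\mu_l\rangle .
$$

Put $\Delta_{il}=\big|\|\mu_i\|^2-\|\mu_l\|^2\big|/2$. Then $\langle\mu_i,\mu_i-\mu_l\rangle\ge-\Delta_{il}$ and $p_ip_l\le e^{-t\Delta_{il}}$. By (3), ties in norm have positive probability only between identical predictions. Letting $t\to\infty$, dominated convergence gives $\mathbb E\langle f,\mu_J\rangle\ge d\,\mathbb Ev_J$.

Let

$$X=\max_{i:v_i>0}\frac{\|\mu_i\|^2}{dv_i},\qquad Y=\frac{\|\mu_k\|^2}{dv^*}.$$

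Then $v_J\ge v^*Y/X$ and $\|\mu_J\|^2\le dv^*X$. Hence

$$\mathcal R(\phi_{\rm g})/v^*\ge2\,\mathbb E[Y/X]-\mathbb EX .$$

By (F1) and a union bound, $X$ and $Y$ tend to one in mean, uniformly over instances. Since $0\le Y/X\le1$, the first claim follows.

For fixed weights, first give every agent a noise-free sample at $x$. A positive guarantee then requires $0<\sum_iw_i<2$, so some $w_i<2/n$. If only that agent has data, the retained fraction is $2w_i-w_i^2<4/n$. ∎

Table I evaluates (1) in the regime where $d$ is proportional to $\log n$.

**Table I. Limiting optimal guarantee**

| $\tau=\lim(\log n)/d$ | 0 | 0.091 | 0.381 | 0.745 | 1.511 | 9.267 |
|---|---|---|---|---|---|---|
| $\rho(\tau)$ | 1 | 0.867 | 0.662 | 0.533 | 0.394 | 0.128 |

## V. Conclusion

This paper determined, to leading order, how much of the best agent's variance reduction can be guaranteed from posterior means alone. The answer depends on the number of outputs relative to $\log n$. When $d\gg\log n$, the size of a prediction reveals its quality, and following one agent is enough. When $d$ is of order $\log n$, a bounded committee approaches the explicit fraction $\rho$. For fixed $d$, the two extreme predictions are asymptotically as useful as all $n$ in the worst case, but every rule retains only a vanishing fraction. Reliable selection then requires further information, such as posterior variances.

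The results have limitations. They assume a correct common prior, independent outputs, and inputs that do not depend on the unknown function. The benchmark is the best single agent rather than the centralized GP. The converse does not cover rules that receive input locations or other side information identifying the agents' data. Formula (16) is asymptotic, and convergence may be slow when $d$ is small, although (9) holds for every $n$. Correlated outputs and closed-loop data collection remain open.
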